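# Decentralized control of vehicular formations: which information graphs are stable for all sector nonlinearities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider formations of double-integrator vehicles on an unweighted information graph rooted at a reference vehicle. Every vehicle applies the same odd, sector-bounded gain functions to its relative position and velocity measurements. Directed trees and undirected graphs are known to be globally stable for all such gains. We determine all graphs with this property: they are exactly those in which no one-way edge lies on a directed cycle. On these graphs the stability is exponential. For every other graph we construct smooth gains, depending on the graph, for which a periodic motion coexists with a locally exponentially stable equilibrium. The obstruction can be invisible to linear analysis. If the last vehicle of a symmetric bidirectional platoon with at least three followers also senses its second predecessor, all positive linear gains remain stabilizing, but some smooth, strictly increasing gains do not.

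## I. Introduction

In decentralized formation control, each vehicle computes its acceleration from the relative positions and velocities of a few other vehicles. The feedback is often nonlinear and its exact shape may be uncertain. It is therefore useful to know which sensing architectures guarantee stability regardless of that shape.

For linear control the answer is spectral. A rooted formation of double-integrators is stable for all positive position and velocity gains exactly when the Laplacian of its information graph has real eigenvalues [2], [3]. Agaev and Chebotarev [4] describe the graph-theoretic characterization of this property as a difficult unsolved problem, and solve it for rings.

For nonlinear control, Hao and Barooah [1] proved global asymptotic stability under sector conditions for two types of graphs, directed trees and undirected graphs. The first proof is a cascade argument and the second uses mechanical energy. Related energy arguments for undirected graphs appear in [5], [6]. Sufficient conditions based on frequency inequalities and on passivity are given in [7] and [8]. These results do not say whether some restriction on the graph is necessary beyond the spectral one. For single-integrators, rootedness is enough [9].

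In this paper we find all rooted, unweighted graphs on which the formation of [1] is globally stable for every pair of sector-bounded gains. They are the graphs obtained by connecting undirected components acyclically, known in statistics as chain graphs [10]. Thus the two mechanisms of [1], used together, account for every case. To the best of our knowledge, no necessary and sufficient condition was known.

Sufficiency follows from standard Lyapunov techniques. The main contribution is necessity. The Laplacian spectrum may be real, so no linear counterexample need exist. Moreover, the same two functions act on every edge, so edges cannot be tuned or removed individually. We first construct a periodic motion of three vehicles that rebound from stiff, dead-zone couplings. We then modify the gains near zero, so that some of the remaining vehicles copy one of these three and the others stay almost at rest.

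The three-vehicle motion is suggested by the correspondence between three colliding masses and a triangular billiard [11], and it gains energy from a moving wall, as in the Fermi–Ulam model [12]. The resulting examples are network counterparts of the counterexamples to the Aizerman and Kalman conjectures [13].

Section II gives the graph notation and the problem statement. Section III contains the results and their proofs, and Section IV concludes. The three-vehicle motion is constructed in the Appendix.

## II. Graph theory and problem statement

### A. Graph theory

An information graph $\mathbf G=(\mathbf V,\mathbf E)$ has nodes $0,1,\dots,N$ and no self-loops. If $(j,i)\in\mathbf E$, we say that $i$ *senses* $j$ and write $j\in\mathcal N_i$. Node $0$ is the reference vehicle and senses no one. The graph is *rooted* if every node can be reached from $0$ along a directed path. An edge $(j,i)$ is *two-way* if $(i,j)\in\mathbf E$, and *one-way* otherwise.

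The Laplacian is defined by $(Lp)_i=\sum_{j\in\mathcal N_i}(p_i-p_j)$. Deleting the row and column of one node gives a *grounded Laplacian* $M$. We write $L_g$ when that node is $0$. We use three standard facts:

- The nonzero eigenvalues of $M$ have positive real part, by Gershgorin's theorem.
- A zero eigenvalue is semisimple, because $e^{-tM}$ is substochastic for $t\ge0$.
- If every node can be reached from the grounded node, then $M$ is invertible.

### B. Problem statement

Let $p_i$ be the position tracking error of vehicle $i$, with $p_0\equiv0$. The undisturbed closed loop of [1] is

$$
\ddot p_i=-\sum_{j\in\mathcal N_i}\big(f(p_i-p_j)+g(\dot p_i-\dot p_j)\big),\qquad i=1,\dots,N. \tag{1}
$$

Its state is $x=(p,\dot p)$. A function $f$ is *admissible* if it is odd, locally Lipschitz, and satisfies $\varepsilon z^2\le zf(z)\le Kz^2$ for some $0<\varepsilon\le K<\infty$. This is the sector condition used for directed trees in [1].

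We call $\mathbf G$ *absolutely stable* if the origin of (1) is globally asymptotically stable for all admissible $f$ and $g$. The problem is to characterize these graphs.

## III. Stability analysis

### A. Main results

**Theorem 1.** *A rooted information graph is absolutely stable if and only if no one-way edge lies on a directed cycle. In that case the origin of (1) is globally exponentially stable for all admissible $f,g$.*

Necessity follows from a stronger statement.

**Theorem 2.** *Suppose that a rooted information graph has a one-way edge on a directed cycle. Then there are smooth admissible $f,g$ for which the origin of (1) is locally exponentially stable and (1) has a nonconstant periodic solution.*

*If some directed cycle of length three has exactly one or exactly three one-way edges, then $f'$ and $g'$ can in addition be taken to lie between two positive constants.*

**Remark 1.** The condition of Theorem 1 says that each strongly connected component is undirected, so it can be checked in linear time. The gains of Theorem 2 lie in a wide sector and need not be monotone in general. We do not claim that the periodic solution is attracting.

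For platoons we obtain two consequences.

**Corollary 1.** *Let each vehicle of a platoon sense the $r\ge1$ nearest vehicles ahead and the $l\ge0$ nearest behind, as far as they exist, and let $N\ge\min(r,l)+2$. The platoon is absolutely stable if and only if $l=0$ or $l=r$. Otherwise it has a nonconstant periodic solution for some smooth, strictly increasing admissible gains.*

*Proof.* If $l=0$ there are no cycles. If $l=r$ all edges between followers are two-way. Otherwise vehicles $1$, $2$ and $\min(r,l)+2$ form a directed triangle with exactly one one-way edge. ∎

**Corollary 2.** *In a symmetric bidirectional platoon ($r=l=1$) with $N\ge3$, let vehicle $N$ also sense vehicle $N-2$. The formation is exponentially stable for $f(z)=k_0z$, $g(z)=b_0z$ with any $k_0,b_0>0$. It has a nonconstant periodic solution for some smooth odd $f,g$ whose derivatives lie between two positive constants.*

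*Proof.* We have $(L_gp)_N-(L_gp)_{N-1}=3(p_N-p_{N-1})$. On the invariant subspace $p_N=p_{N-1}$, the matrix $L_g$ acts as the grounded Laplacian of the symmetric platoon with $N-1$ followers. Hence every eigenvalue $\lambda$ of $L_g$ is positive, and every factor $s^2+\lambda(b_0s+k_0)$ of the characteristic polynomial is Hurwitz. The last three vehicles form a triangle with exactly one one-way edge, so Theorem 2 applies. ∎

### B. Graphs without one-way edges on cycles

*Proof of Theorem 1.* In view of Theorem 2, only sufficiency remains. Order the strongly connected components $\{0\},\mathcal C_1,\dots,\mathcal C_m$ so that edges between components go from earlier to later ones. Every edge within a component lies on a cycle and is therefore two-way.

Fix a component $\mathcal C$, with state $x_{\mathcal C}$, and let $x_<$ be the state of the earlier components. List its entering edges, and list each pair of internal edges once. The vector of position differences along these edges is $z=Bp_{\mathcal C}-d$. Here $d_e=p_j$ for an edge entering from $j$, and $d_e=0$ for an internal edge. The matrix $B$ is injective because $\mathcal C$ is connected and has an entering edge. By oddness,

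$$
\ddot p_{\mathcal C}=-B^T\big(f(z)+g(\dot z)\big),
$$

with $f,g$ applied entrywise. Define

$$
V_{\mathcal C}=\tfrac12|\dot p_{\mathcal C}|^2+\sum_e\int_0^{z_e}f+\kappa\,p_{\mathcal C}^T\dot p_{\mathcal C}.
$$

Differentiation gives

$$
\dot V_{\mathcal C}=-\dot z^Tg(\dot z)-\kappa z^Tf(z)-\kappa z^Tg(\dot z)+\kappa|\dot p_{\mathcal C}|^2-(\dot d+\kappa d)^T\big(f(z)+g(\dot z)\big).
$$

For small $\kappa>0$, the sector bounds, the injectivity of $B$ and Young's inequality give constants $c,C>0$ such that

$$
c|x_{\mathcal C}|^2-C|x_<|^2\le V_{\mathcal C}\le C\big(|x_{\mathcal C}|^2+|x_<|^2\big),\qquad
\dot V_{\mathcal C}\le-c|x_{\mathcal C}|^2+C|x_<|^2 .
$$

For small $\mu>0$, the function $V=\sum_l\mu^lV_{\mathcal C_l}$ therefore lies between two positive multiples of $|x|^2$, and $\dot V$ is at most a negative multiple of $|x|^2$. This proves global exponential stability. ∎

### C. Graphs with a one-way edge on a cycle

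We use the existence, homotopy, excision and product properties of the Brouwer degree [14]. The starting point is a system of three vehicles without a reference:

$$
\ddot p_k=-f_0(p_k-p_{k+1})-g_0(\dot p_k-\dot p_{k+1})-\chi_k\big(f_0(p_k-p_{k-1})+g_0(\dot p_k-\dot p_{k-1})\big). \tag{2}
$$

Indices are taken modulo $3$, and $\chi_k\in\{0,1\}$. Let $X\in\mathbb R^6$ be the state, and let $h$ range over the six functions $p_k$ and $p_k-p_{k+1}$. We call $X$ *regular* if

$$
|p_k|<1,\quad|\dot p_k|<1,\quad(h,\dot h)\ne(0,0),\quad(\dot h,\ddot h)\ne(0,0)
$$

for all $k$ and $h$, with $\ddot h$ computed from (2). The regular states form an open set. The following proposition is proved in the Appendix.

**Proposition 1.** *Suppose that some $\chi_k$ is zero. There are odd, bounded, Lipschitz functions $f_0,g_0$, zero on $[-1,1]$ and nonnegative on $[0,\infty)$, an affine hyperplane $\Sigma\subset\mathbb R^6$ not containing $0$, and a bounded open set $\Omega\subset\Sigma\times(1,\infty)$ with these properties.*

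1. *The map $\Psi(X(0),T)=X(T)+X(0)$ has no zero on $\partial\Omega$ and has nonzero degree on $\Omega$.*
2. *If $(X(0),T)\in\overline\Omega$, then $X(t)$ is regular on $[0,T]$, and no $h$ or $\dot h$ vanishes at $t=0$ or $t=T$.*

*If exactly one or exactly three of the $\chi_k$ are zero, then $f_0$ and $g_0$ are nondecreasing.*

*Proof of Theorem 2.* We seek a nonzero solution with $x(T)=-x(0)$. Since (1) is odd, such a solution is nonconstant and $2T$-periodic.

**Step 1: choice of the cycle.** Take a shortest directed cycle containing a one-way edge. Under the additional hypothesis of the theorem, take the specified triangle. The cycle has length $n\ge3$ and avoids node $0$.

No edge joins two nonconsecutive nodes of this cycle. A one-way chord, together with one of the two arcs, would form a shorter cycle of the same kind. A two-way chord would do so with an arc containing a one-way edge.

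Label the cycle $1,\dots,n$ so that each node senses the next, $n$ senses $1$, and $1$ does not sense $n$. Put $\chi_1=0$. For $k=2,3$, put $\chi_k=1$ exactly when $k$ senses $k-1$. Take $f_0,g_0,\Omega$ from Proposition 1, and let $X$ be the state of vehicles $1,2,3$.

Let $R=\{4,\dots,n\}$, and let $O$ be the set of nodes outside the cycle. Define

$$
y_i=p_i-p_1\quad(i\in R),\qquad y_i=p_i\quad(i\in O\setminus\{0\}).
$$

Let $M=\operatorname{diag}(M_R,M_O)$, where the blocks are the Laplacians of the subgraphs induced on $R\cup\{1\}$ and on $O$, grounded at $1$ and $0$. The block $M_R$ is invertible.

Fix $\beta>0$ such that $s^2+\lambda(\beta's+1)$ is Hurwitz for all $\beta'\ge\beta$ and all nonzero eigenvalues $\lambda$ of $M$ and $L_g$. This is possible because the two roots are asymptotic to $-1/\beta'$ and $-\lambda\beta'$.

In Steps 2–5 we find bounded gains for which the map $(x(0),T)\mapsto x(T)+x(0)$ has nonzero degree on some domain. Step 6 makes the gains admissible.

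**Step 2: the case $n=3$.** Take $f=f_0$ and $g=g_0$. If $(y,\dot y)$ starts in a small ball, then by regularity no edge with an end in $O$ carries a force during $[0,T]$. Thus $X$ solves (2) and $\ddot y=0$. The map in question is $(\Psi,\ Q_T(y(0),\dot y(0)))$, where

$$
Q_T=\begin{bmatrix}2I&TI\\0&2I\end{bmatrix}.
$$

Deforming $Q_T$ to $2I$ shows that its degree is nonzero.

**Step 3: the gains for $n\ge4$.** Let $\psi$ be the odd function equal to $z$ on $[0,1]$, to $2-z$ on $[1,2]$, and to zero on $[2,\infty)$. For small $\delta>0$, take $f=f_0+f_\delta$ and $g=g_0+g_\delta$, where

$$
f_\delta(z)=H\,\psi\Big(\frac{z}{H\delta^2}\Big),\qquad g_\delta(z)=\beta\delta^{3/4}\,\psi\Big(\frac z{\delta^{7/4}}\Big).
$$

The constant $H$ is fixed below. All constants in the estimates are independent of $\delta$.

Call an edge *short* if both ends lie in $R\cup\{1\}$ or both lie in $O$, and *long* otherwise. The position difference along a long edge is $\pm h+O(|y|)$ for one of the six functions $h$.

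Let $\mathcal K$ be a compact set of regular states whose interior contains all the trajectories in part 2 of Proposition 1. We work on the largest interval $[0,t_*]\subset[0,T]$ on which

$$
X\in\mathcal K,\qquad|y|_\infty\le H\delta^2/2,\qquad|\dot y|_\infty\le\delta^{7/4}/2. \tag{3}
$$

On this interval, the gains on short edges are exactly $z/\delta^2$ and $\beta z/\delta$. The functions $f_0,g_0$ vanish on every edge with an end in $O$. None of the vehicles $1,2,3$ senses along a short edge. Since the cycle has no chords, $X$ solves (2) with an additional acceleration $r'$, and

$$
\ddot y=-M\big(y/\delta^2+\beta\dot y/\delta\big)+\gamma(X)+r. \tag{4}
$$

For $i\in R$, the entry $\gamma_i(X)$ is minus the acceleration of vehicle $1$ in (2), with the additional term $-f_0(p_1-p_3)-g_0(\dot p_1-\dot p_3)$ if $i=4$ senses $3$. The entries of $\gamma$ on $O$ are zero. Thus $\gamma$ is odd, bounded and Lipschitz, and does not depend on $H$ or $\delta$. Fix

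$$
H=2+2\sup_X|M_R^{-1}\gamma_R(X)|_\infty .
$$

Each entry of $r$ and $r'$ is a signed sum of forces $f_\delta,g_\delta$ on long edges, plus a term $O(\delta^{7/4})$. The latter term is absent from the entries $r_O$ on $O$.

**Step 4: the forces on long edges.** Let $e$ be the position difference along a long edge. The gains are uniformly bounded, so $\ddot e=O(1)$. By regularity, $|\dot e|$ is bounded below whenever $|e|\le2H\delta^2$. Hence $e$ passes through this strip a bounded number of times, each passage lasts $O(\delta^2)$, and

$$
\int|f_\delta(e)|\,dt=O(\delta^2).
$$

During a passage, $1/\dot e$ is constant up to $O(\delta^2)$. Since $f_\delta$ is odd, a complete passage has net impulse

$$
\int f_\delta(e)\,dt=\int f_\delta(e)\,\frac{de}{\dot e}=O(\delta^4). \tag{5}
$$

Next, $g_\delta(\dot e)\ne0$ requires $|\dot h|\le3\delta^{7/4}$. On an interval of fixed length around such a time, the value of $\ddot h$ given by (2) has constant sign and is bounded away from zero. The true value differs from it by a term that is uniformly $O(\delta^{3/4})$ and a term of $L^1$ norm $O(\delta^2)$. Any two such times in this interval therefore differ by $O(\delta^{7/4})$. It follows that

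$$
\int|g_\delta(\dot e)|\,dt=O(\delta^{5/2}). \tag{6}
$$

Thus $r$ and $r'$ are each the sum of a uniformly $O(\delta^{7/4})$ term and a term of $L^1$ norm $O(\delta^2)$. By Gronwall's inequality, $X$ stays within $O(\delta^{7/4})$ of the solution of (2) with the same initial state.

Part 2 of Proposition 1 shows that no passage is in progress at time $0$, nor at time $T$ if $t_*=T$. By (5) and (6),

$$
\int_0^tr_O=\begin{cases}O(\delta^2)&\text{during the passages,}\\ O(\delta^{5/2})&\text{at all other times.}\end{cases} \tag{7}
$$

**Step 5: the degree for $n\ge4$.** Let $\Pi$ be the spectral projection onto $\ker M$, and let $M_1$ be the restriction of $M$ to the range of $I-\Pi$. The projection $\Pi$ involves only the entries on $O$, so $\Pi\gamma=0$. As in singular perturbation theory [15], put

$$
W=(\Pi y,\Pi\dot y),\qquad Z=\Big(\frac{(I-\Pi)y}{\delta^2}-M_1^{-1}\gamma(X),\ \frac{(I-\Pi)\dot y}{\delta}\Big).
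$$

The map $x\mapsto(X,Z,W)$ is an odd homeomorphism, so we may formulate $x(T)=-x(0)$ in these coordinates. Consider the domain

$$
(X(0),T)\in\overline\Omega,\qquad|Z(0)|\le\delta^{7/8},\qquad|W(0)|\le\delta^{9/4}. \tag{8}
$$

Equation (4) gives

$$
\delta\dot Z=\begin{bmatrix}0&I\\-M_1&-\beta M_1\end{bmatrix}Z+\begin{bmatrix}-\delta M_1^{-1}\frac{d}{dt}\gamma(X)\\(I-\Pi)r\end{bmatrix},\qquad\Pi\ddot y=\Pi r.
$$

The matrix is Hurwitz by the choice of $\beta$. Variation of constants, Step 4 and (7) yield

$$
|Z(t)|\le Ce^{-ct/\delta}|Z(0)|+C\delta,\qquad\Pi y=O(\delta^{9/4}),\qquad\Pi\dot y=O(\delta^2).
$$

Consequently $|y|_\infty\le(H/2-1+o(1))\delta^2$ and $|\dot y|_\infty=O(\delta^{15/8})$. For small $\delta$ the solution never reaches the boundary of (3), so $t_*=T$. At that time,

$$
\begin{aligned}
X(T)+X(0)&=\Psi(X(0),T)+O(\delta^{7/4}),\\
Z(T)+Z(0)&=Z(0)+O(\delta),\\
W(T)+W(0)&=Q_TW(0)+O(\delta^{5/2}).
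\end{aligned}
$$

On each of the three boundary faces of (8), the corresponding leading term dominates its error. The errors can therefore be removed by a homotopy, and the degree is nonzero as in Step 2. Fix such a $\delta$.

**Step 6: admissible gains.** Add $\epsilon^2z$ to $f$ and $\beta\epsilon z$ to $g$. Then convolve both functions with a smooth, even probability density of very small support. The resulting functions are smooth and admissible, and are linear near zero. For small $\epsilon>0$ and small support, continuous dependence of solutions preserves the nonzero degree. Hence a solution with $x(T)=-x(0)$ exists. It is nonzero because $0\notin\Sigma$.

The slopes at zero are $(k_0,b_0)=(\epsilon^2,\beta\epsilon)$ if $n=3$, and $(\delta^{-2}+\epsilon^2,\ \beta(\delta^{-1}+\epsilon))$ if $n\ge4$. In both cases $b_0/\sqrt{k_0}\ge\beta$, so the origin is locally exponentially stable. Finally, if $n=3$ and $f_0,g_0$ are nondecreasing, then $f'$ and $g'$ lie between positive constants. ∎

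## IV. Conclusion

On a rooted, unweighted graph, the formation (1) is globally stable for all admissible gains exactly when every edge on a directed cycle is two-way. A single additional sensor can destroy this property while leaving every positive linear design stable.

Two questions remain open. We obtained increasing counterexamples only for graphs containing a directed triangle with one or three one-way edges, and we do not know whether they exist for every graph excluded by Theorem 1. We also have not treated weighted graphs, where detailed balance within each strongly connected component is the natural candidate condition.

## Appendix

*Proof of Proposition 1.* After a cyclic relabeling, $(\chi_1,\chi_2,\chi_3)$ is $(0,0,0)$, $(0,1,1)$ or $(0,0,1)$. We call these Cases 1, 2 and 3.

**Step 1: gains and coordinates.** Let $F$ be large and put $\eta=1/F$. Asymptotic notation refers to $F\to\infty$. Both gains are odd, vanish on $[0,1]$, and are constant beyond the last point listed below.

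- The function $f_0$ rises linearly from $0$ to $F$ on $[1,1+\eta^4]$.
- In Cases 1 and 2, $g_0$ rises linearly from $0$ to $2F$ on $[1,1+\eta]$.
- In Case 3, $g_0$ interpolates linearly the values $0,\ 3F/4,\ 0,\ 2F$ at $1,\ 1+\eta^2,\ 1+\eta/2,\ 1+\eta$.

For $k\in\mathbb Z$, put $q_k=(-1)^kp_k$, $E_k=q_{k-1}+q_k$ and $\sigma_k=f_0(E_k)+g_0(\dot E_k)$. Then

$$
q_{k+3}=-q_k,\qquad E_{k+1}=E_k+E_{k+2},\qquad\ddot q_k=-\sigma_{k+1}-\chi_k\sigma_k .
$$

We seek a motion in which $E_1,E_2,E_3,\dots$ exceed $1$ in turn. *Contact $k$* is the corresponding interval on which $E_k\ge1$. *Flight $k$* is the interval between contacts $k$ and $k+1$. Together they form *stage $k$*.

In stage $k$, write

$$
u=\dot E_k,\qquad v=\dot E_{k+2},\qquad w=\dot E_{k+1}=u+v,\qquad\phi=f_0(E_k),\qquad\Phi=\int_0^{E_k}f_0 .
$$

As long as $|u|<1$ and $|E_{k\pm1}|<1$, we have

$$
\ddot q_{k-1}=-\phi+\chi_{k-1}g_0(v),\quad\ \ddot q_k=-\chi_k\phi-g_0(w),\quad\ \ddot q_{k+1}=-g_0(v)-\chi_{k+1}g_0(w). \tag{9}
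$$

Consequently

$$
\begin{aligned}
\dot u&=-(1+\chi_k)\phi+\chi_{k-1}g_0(v)-g_0(w),\\
\dot v&=\phi-(1+\chi_{k-1})g_0(v)-\chi_{k+1}g_0(w),\\
\dot w&=-\chi_k\phi-g_0(v)-(1+\chi_{k+1})g_0(w),
\end{aligned} \tag{10}
$$

and

$$
\frac d{dt}\Big(\frac{u^2}2+(1+\chi_k)\Phi\Big)=u\big(\chi_{k-1}g_0(v)-g_0(w)\big). \tag{11}
$$

**Step 2: one stage.** Suppose that contact $k$ starts with $u=s$ and $1-o(1)\le w\le1+\eta$, where $s$ and $E_{k+1}$ lie in a fixed compact subset of $(0,1)$. We estimate the contact for as long as $|u|<1$, $|E_{k\pm1}|<1$ and $v,w>0$. The estimates will show that these inequalities persist.

Let $J,J_v,J_w$ be the integrals of $\phi,g_0(v),g_0(w)$ from the start of the contact. By (10), $w$ is nonincreasing and

$$
(1+\chi_{k+1})J_w\le\eta,\qquad v<1+\eta,\qquad\chi_{k-1}g_0(v)\le F/2. \tag{12}
$$

For the last bound, if $\chi_{k-1}=1$ then $\dot v\le F-2g_0(v)$, so $v$ cannot cross the first level at which $g_0=F/2$. The equations for $w$ and $v$ also show that $J_v$ and $J$ are bounded. Whenever $g_0(v)>0$ we have $u=w-v<\eta$. Hence (11) gives $|u|\le s+o(1)$.

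*Suppose $\chi_k=1$.* By (10), $u+2v\le2-s+2\eta-2J_v$. At any time with $v\ge1$, the left side is at least $2-s-o(1)$. Since $J_v$ grows only at such times, $J_v=o(1)$ throughout. Therefore, up to $o(1)$,

$$
u=s-2J,\qquad v=1-s+J,\qquad u^2/2+2\Phi=s^2/2. \tag{13}
$$

*Suppose $\chi_k=0$.* Until $v$ first reaches $1$ we have, up to $o(1)$,

$$
u=s-J,\qquad v=1-u,\qquad u^2/2+\Phi=s^2/2. \tag{14}
$$

The contact cannot end in this phase, since that would give $v=1+s+o(1)$. When $v$ reaches $1$, we have $u=o(1)$. Afterwards $v\ge1-\eta/2$, by (12) and because $\dot v\ge-\chi_{k+1}g_0(w)$ when $v\le1$.

Let $J'$ be the integral of $\phi$ from that moment, and let $m=1+\chi_{k-1}$. The equation for $v$ gives $J_v=J'/m+o(1)$. The equation for $u$ and the identity $\dot\Phi=u\phi$ then give, up to $o(1)$,

$$
u=-J'/m,\qquad v=1,\qquad mu^2/2+\Phi=s^2/2. \tag{15}
$$

In both cases $v$ and $w$ stay bounded away from zero. When $E_k\le1+\eta^4$ we have $\Phi\le\eta^3$, so $|u|\ge s/2$. Thus $\phi=F$ throughout the contact, except on an initial and a final interval of length $O(\eta^4)$. Since $J$ is bounded, the contact lasts $O(\eta)$. This confirms the provisional inequalities. The contact ends with

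$$
u=-\theta_ks+o(1),\qquad v=1+o(1),\qquad
\theta_k=\begin{cases}1/\sqrt2&\text{if }\chi_k=0,\ \chi_{k-1}=1,\\1&\text{otherwise.}\end{cases}
$$

During the flight $\phi=0$, and (10) bounds the integrals of $g_0(v)$ and $g_0(w)$ by $\eta$. All velocities are therefore constant up to $O(\eta)$, and (12) continues to hold. The final values of $w$ and $v$ are the initial values of $u$ and $w$ in the next stage.

**Step 3: the return map and the degree.** Let $s_k$ and $\xi_k$ be the values of $\dot E_k$ and $E_{k+1}$ at the start of contact $k$, and let $\tau_k$ be the length of flight $k$. In the limit $F\to\infty$, Step 2 gives

$$
s_{k+1}=1-\theta_ks_k,\qquad s_{k+1}\tau_k=1-\xi_k,\qquad\xi_{k+1}=(1-s_{k+1})\tau_k. \tag{16}
$$

Put $\alpha=2-\sqrt2$. Substitution verifies the following $3$-periodic solutions, in which every $\xi_k$ lies in $(0,1)$.

| Case | $(s_1,s_2,s_3)$ | $(\tau_1,\tau_2,\tau_3)$ | $\xi_1$ |
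|---|---|---|---|
| 1 | $(\frac12,\frac12,\frac12)$ | $(1,1,1)$ | $\frac12$ |
| 2, 3 | $(\alpha,\alpha,1-\alpha)$ | $(2-\frac1{\sqrt2},\ \frac3{\sqrt2}-1,\ \alpha)$ | $3\sqrt2-4$ |

The map $P_\infty:(s_2,\xi_1)\mapsto(s_5,\xi_4)$ defined by (16) has a triangular Jacobian with negative diagonal entries. Its fixed point in the table is therefore nondegenerate. Choose a small closed disk $D$ centered there that contains no other fixed point.

Let $\Sigma=\{E_1=1\}$, with coordinates $s=\dot E_2$, $\xi=E_2$, $S=\dot E_3$, $q_1$ and $\dot q_1$. A state with $(s,\xi)\in D$ and $|S-1|\le\eta$ begins flight $1$. By Step 2 it completes contact $4$ at a time $T_*(s,\xi,S)$ near $3$. This time is continuous because the contacts begin and end transversally. Let $P(s,\xi,S)$ be the value of $(\dot E_5,E_5,\dot E_6)$ at $T_*$.

The first two components of $P$ converge uniformly to $P_\infty$. The third lies in $[1-\eta/2,1+\eta)$, because $\chi_4=0$. The linear homotopy from $P$ to $(P_\infty,1)$ thus has no fixed point on the boundary of $D\times[1-\eta,1+\eta]$. Hence $P-\mathrm{id}$ has degree $\pm1$ there.

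Up to an invertible linear map, $\Psi$ equals

$$
\big(E_4(T)-1,\ \ \dot E_5(T)-s,\ \ E_5(T)-\xi,\ \ \dot E_6(T)-S,\ \ q_1(T)+q_1(0),\ \ \dot q_1(T)+\dot q_1(0)\big).
$$

Restrict $T$ to a short interval around $T_*$, and $(q_1(0),\dot q_1(0))$ to a large ball. The first component is strictly decreasing in $T$ and vanishes only at $T_*$, so the next three can be deformed to $P-\mathrm{id}$. The last two equal $Q_T(q_1(0),\dot q_1(0))$ plus a bounded term independent of $(q_1(0),\dot q_1(0))$. Therefore $\Psi$ has degree $\pm1$ on this domain.

It remains to verify part 2 of the proposition at the zeros of $\Psi$. These form a compact set and the required conditions are open. By excision, a small neighborhood of the zeros will then serve as $\Omega$.

**Step 4: regularity.** A zero of $\Psi$ gives a solution with $q_{k+3}(t+T)=q_k(t)$. Its values $s_k,\tau_k,\xi_k$ converge to those in the table, uniformly over the zeros.

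Let $\zeta_k$ be $\dot q_{k+1}$ at the start of flight $k$, and let $a_k$ be $q_k$ at the start of contact $k$. Up to $o(1)$, the velocities in flight $k$ are

$$
(\dot q_k,\dot q_{k+1},\dot q_{k+2})=(s_{k+1}-\zeta_k,\ \zeta_k,\ 1-\zeta_k). \tag{17}
$$

By (9) and Step 2, contact $k$ changes $\dot q_{k+1}$ by $o(1)$ if $\chi_k=1$, and changes $\dot q_k$ by $o(1)$ if $\chi_k=0$. Also $q_k=1-a_{k+1}$ at the start of contact $k+1$. The limits therefore satisfy

$$
\zeta_{k-1}+\zeta_k=\begin{cases}1&\text{if }\chi_k=1,\\s_{k+1}&\text{if }\chi_k=0,\end{cases}\qquad a_k+a_{k+1}=1-(s_{k+1}-\zeta_k)\tau_k .
$$

With $\omega=(3\sqrt2-4)/4\approx0.061$, the unique $3$-periodic solutions are as follows.

| Case | $(\zeta_1,\zeta_2,\zeta_3)$ | $(a_1,a_2,a_3)$ |
|---|---|---|
| 1 | $(\frac14,\frac14,\frac14)$ | $(\frac38,\frac38,\frac38)$ |
| 2 | $(\frac\alpha2,\ 1-\frac\alpha2,\ \frac\alpha2)$ | $(\omega,\ \frac12+\omega,\ \frac{5\sqrt2}4-1)$ |
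| 3 | $(0,\ 1-\alpha,\ \alpha)$ | $(2\omega,\ 2\omega,\ 1-2\omega)$ |

At contact $k$, the positions $(q_{k-1},q_k,q_{k+1})$ tend to $(1-a_k,\ a_k,\ \xi_k-a_k)$. The limiting motion is linear between contacts and $0<a_k<1$, so $|q_j|<1$ at all times. Moreover $\xi_1\ne a_1$, so no $q_j$ or $E_j$ vanishes at $t=0$ or $t=T$.

We need the following property of the velocities, for some $c>0$ and all large $F$.

> **(V)** At all times $|\dot q_j|<1$. In flight $k$, we have $\dot q_{k+1},\dot q_{k+2},|\dot q_k|\ge c\eta$, and $\dot q_k>0$ if $\chi_k=0$.

During contact $k$, the velocities $\dot q_k$ and $\dot q_{k+1}$ are nonincreasing. The velocity $\dot q_{k-1}$ changes by $-J+\chi_{k-1}J_v$, which is nonincreasing up to $o(1)$ by Step 2. Each velocity thus stays, up to $o(1)$, between its values in the adjacent flights. In Cases 1 and 2, (V) now follows from (17) and the table. Case 3 is treated in Step 5.

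Assume (V). No $\dot q_j$ or $\dot E_j$ vanishes during a flight, which covers the times $0$ and $T$. During contact $k$, the only ones that can vanish, up to sign, are $u$, $\dot q_{k-1}$ and, if $\chi_k=1$, $\dot q_k$. Velocities change by $O(\eta^3)$ in the two intervals where $\phi<F$, so these zeros occur when $\phi=F$. By (9), (10) and (12), the corresponding acceleration is then at most $-F/2$. The corresponding position is near $1$, $1-a_k$ or $a_k$, and is nonzero. Hence every state of the solution is regular.

**Step 5: property (V) in Case 3.** The limits (17) in flights $1,2,3$ are

$$
(\alpha,0,1),\qquad(0,1-\alpha,\alpha),\qquad(0,\alpha,1-\alpha).
$$

We must resolve the entries equal to $0$ or $1$. Let $\zeta$ be the value of $\dot q_2$ at the start of contact $2$. We first show that $\zeta\ge c\eta$. Subscripts "in" and "out" denote the two ends of the contact under discussion.

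*Stage 1.* Since $\chi_0=1$, (12) gives $v<1+\eta^2$.

*Stage 2.* It follows that $J_w\le\eta^2$. By (9) and (11), $\dot q_2=\zeta+O(\eta^2)$ throughout this stage, and $u_{\rm out}=-u_{\rm in}+O(\eta^2)$.

While $J'$ runs from $s_2/3$ to $2s_2/3$, we have $w<1$ and $\phi=F$. During this time $\dot v\ge F/4$ whenever $v\le1+\eta/2$, so $v$ reaches at least $1+\eta/2$. It cannot fall below this zero of $g_0$ later in the stage, since $\dot v=\phi-g_0(v)$.

*Stage 3.* We now have $1+\eta/2\le w_{\rm in}\le1+\eta$. The rate $w$ reaches $1$ while $J\le\eta$, and until then $u=u_{\rm in}+O(\eta)$. Once $\phi=F$ we have $-\dot w\ge\frac32g_0(w)$, because $g_0\le2F$. Hence

$$
J_w\le\tfrac23(w_{\rm in}-1)+O(\eta^3).
$$

Equation (11) gives $u_{\rm out}=-u_{\rm in}+J_w+O(\eta^2)$. Comparing with $u_{\rm out}=u_{\rm in}-2J-J_w$, we obtain at the end of the contact

$$
J=u_{\rm in}-J_w+O(\eta^2). \tag{18}
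$$

Therefore

$$
v_{\rm out}+J_v=v_{\rm in}+J=w_{\rm in}-J_w+O(\eta^2)\ge1+\eta/7.
$$

Either $J_v\ge\eta/14$ or $v_{\rm out}\ge1+\eta/14$. In the second case, $\dot v\le F$ gives $J_v\ge F^{-1}\int_1^{1+\eta/14}g_0$. In both cases $J_v\ge c'\eta$ for a fixed $c'>0$.

*The balance for vehicle 1.* Let $s$ be the value of $u_{\rm in}$ at contact $2$. The velocity $\dot q_1$ equals $s-\zeta$ at the start of that contact, and $-s-\zeta+O(\eta^2)$ at its end. By antiperiodicity it equals $-s+\zeta$ at the start of contact $5$. Between these last two times $\ddot q_1=g_0(\dot E_5)\ge0$, and the integral of this acceleration includes the impulse $J_v$ of contact $3$. Hence $2\zeta\ge c'\eta-O(\eta^2)$, as required.

We can now check the remaining entries. In stage $1$, $\dot q_2$ is nonincreasing, so

$$
\dot q_2\ge\zeta,\qquad\dot q_3=v-\dot q_2\le1+\eta^2-\zeta<1 .
$$

In stage $2$, $\dot q_3$ is nonincreasing and $\dot q_2=\zeta+O(\eta^2)$. In contact $3$, $\dot q_3$ starts at $u_{\rm in}-\zeta+O(\eta^2)$ and decreases by $J+J_w$. By (18), it equals $-\zeta+O(\eta^2)$ in flight $3$. This proves (V) and completes the proof. ∎
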